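\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{rem}[teor]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\e}{\varepsilon}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\TAP}{\boldsymbol{\Phi}_{\mathrm{TAP}}}
\newcommand{\fG}{f_{\mathrm{GREM}}}
\newcommand{\Pl}{\mathrm{Pl}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Gaussian approximations of TAP free energies]{A sharp lower bound for Gaussian approximations of TAP free energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The GREM approximation of TAP free energies replaces the local fields of the Sherrington--Kirkpatrick (SK) model by hierarchically correlated variables. We study all replacements by centered Gaussian fields that have constant variance and are i.i.d.\ over the sites. We prove an approximate Slepian inequality for arbitrary Lipschitz functions of such fields. It yields the optimal lower bound on the free energy, given the complexity $\kappa>0$ and a bound $\rho\in[0,1)$ on the correlations.

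For the TAP functional, with all parameters fixed as $\beta\to\infty$, the free energy is asymptotic to $\kappa\beta^2/(2\log\beta)$, whereas that of the SK model is $O(\beta)$. We find the largest possible effect of the correlations, which has order $\beta^2/\log^3\beta$ for $\rho>0$, and show that each Gaussian GREM has exactly the REM free energy for large $\beta$. We also determine how the parameters must depend on $\beta$ for the lower bound to be $O(\beta)$. Finally, for a fixed Gaussian GREM, imposing Plefka's condition still leaves an error of order at least $\beta/\log\beta$.
\end{abstract}

\maketitle

\section{Introduction}

Derrida's Random Energy Model (REM) and its hierarchical version, the GREM \cite{D,Dgrem}, are the standard solvable examples in the theory of mean field spin glasses. Kistler, Schmidt and Sebastiani \cite{KSS} connected the REM with the SK model by way of the Thouless--Anderson--Palmer (TAP) free energy \cite{TAP}. Sebastiani and Schmidt \cite{SS} extended the construction to any finite number of levels. This paper asks how much can be gained by going further, with deeper trees or with correlations that do not come from a tree.

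We first recall the construction. At inverse temperature $\beta$ and external field $h$, the TAP equations for ${\bf m}\in[-1,1]^N$ are
\[
m_i=\tanh(h+\beta h_i),\qquad h_i:=\frac1{\sqrt N}\sum_{j\ne i}J_{ij}m_j-\beta\Big(1-\frac{|{\bf m}|^2}N\Big)m_i,
\]
with symmetric standard Gaussian couplings $J_{ij}$. At a solution, the TAP free energy depends only on the local fields $h_i$. By \cite[Section 1]{SS} it equals
\begin{equation}\label{tap}
\frac{\beta^2N}4\Big[1-\Big(\frac1N\sum_i\tanh^2(h+\beta h_i)\Big)^2\Big]
+\sum_i\Big[\log\cosh(h+\beta h_i)-\frac{\beta h_i}2\tanh(h+\beta h_i)\Big].
\end{equation}
The approximation keeps this function, and replaces the fields of $e^{\kappa N}$ solutions by an array $\{X_{\alpha,i}\}$ which is i.i.d.\ in the site $i$. As a function of the label $\alpha$, the array is independent in \cite{KSS} and indexed by a tree in \cite{SS}. In both cases the free energy is given by a Boltzmann--Gibbs principle.

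Here the array is centered Gaussian with constant variance, and its correlations in $\alpha$ are arbitrary. A first moment bound shows that independent fields have the largest free energy. Our main result is the sharp bound in the other direction: among arrays whose correlations are at most $\rho$, the asymptotic free energy is smallest when all correlations equal $\rho$. For an increasing function of the fields this follows from classical Gaussian comparison \cite{Sl,Ka}. But \eqref{tap} is not monotone, and without monotonicity the comparison is false in finite volume. We show that it nevertheless holds for every Lipschitz function, up to an error which vanishes in the thermodynamic limit.

The lower bound is explicit enough to be computed at low temperature. For fixed $\kappa>0$ and $\rho<1$ it grows like $\kappa\beta^2/(2\log\beta)$, and so does the upper bound. The limiting SK free energy, in contrast, satisfies
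\begin{equation}\label{sk}
|F_{\mathrm{SK}}(\beta,h)-\beta e_{\mathrm{SK}}|\le\log2+|h|,
\end{equation}
where $e_{\mathrm{SK}}<\infty$ is the ground state energy in zero field. So no such choice of correlations gives the right order of magnitude. For a fixed Gaussian GREM more is true: below a positive temperature, its additional levels do not change the free energy at all. We also quantify the effect of two natural remedies, namely letting the parameters depend on $\beta$, and keeping only the configurations which satisfy Plefka's condition \cite{Pl}.

\begin{rem}
The Boltzmann--Gibbs principle for trees is due to Bolthausen and Kistler \cite{BK}. Their motivation was the perceptron, in which the labels are points of a hypercube or a sphere. Variational formulas for these two geometries have recently appeared \cite{OI,OS}; see also \cite{CM}. We do not use them, and we know of no earlier comparison for arbitrary correlations and arbitrary Lipschitz functions.

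The idea of fixing the sign in an interpolation by the positivity principle is Talagrand's \cite{T03}, and we use the principle in Panchenko's abstract form \cite{Pa}. We apply it to the gradients of the energies, which depend on the disorder being interpolated. It is classical that the TAP functional takes spurious large values outside Plefka's region: at ${\bf m}=0$ it equals $N\beta^2/4$. Our results measure how much of this defect a Gaussian replacement must pick up.
\end{rem}

The results are stated in Section \ref{s2} and proved in Sections \ref{s3}--\ref{s6}.

\section{Definitions and results}\label{s2}

A \emph{replacement} at volume $N$ consists of a finite set $A$ and a centered Gaussian array $X=\{X_{\alpha,i}:\alpha\in A,\,i\le N\}$ such that
\[
\E X_{\alpha,i}X_{\alpha',j}=C_X(\alpha,\alpha')\,\delta_{ij},\qquad C_X(\alpha,\alpha)=1.
\]
We write $X_\alpha=(X_{\alpha,i})_{i\le N}$, and $|\cdot|$ for the Euclidean norm.

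\begin{teor}[Comparison principle]\label{comp}
For every $\delta\in(0,1)$ there is $K_\delta<\infty$, depending only on $\delta$, with the following property. Let $X,Y$ be replacements with the same $N$ and $A$, and suppose that $C_X\le C_Y$ entrywise. Then for all $L$-Lipschitz functions $\Psi_\alpha:\R^N\to\R$,
\[
\E\log\sum_{\alpha\in A}e^{\Psi_\alpha(X_\alpha)}\ \ge\ \E\log\sum_{\alpha\in A}e^{\Psi_\alpha(Y_\alpha)}-\delta L^2-K_\delta\sqrt{\log|A|}.
\]
\end{teor}

\begin{rem}
Some error term is needed: take $A=\{1,2\}$, $X_2=-X_1$, independent $Y_1,Y_2$, and $\Psi_\alpha(x)=|x|$. On the other hand, multiplying the $\Psi_\alpha$ by $L^{-1}\sqrt{\delta^{-1}\log|A|}$ in the theorem gives
\[
\E\max_\alpha\Psi_\alpha(X_\alpha)\ge\E\max_\alpha\Psi_\alpha(Y_\alpha)-L\cdot o\big(\sqrt{\log|A|}\big)\qquad(|A|\to\infty),
\]
uniformly in the dimension $N$.
\end{rem}

Call a functional $\Phib$ on probability measures on $\R$ with finite mean \emph{Lipschitz} if it is $\ell$-Lipschitz for the $1$-Wasserstein distance, for some $\ell<\infty$. The associated free energy is
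\[
f_N:=\frac1N\E\log\sum_{\alpha\in A}\exp N\Phib[L_{N,\alpha}],\qquad L_{N,\alpha}:=\frac1N\sum_{i\le N}\delta_{X_{\alpha,i}}.
\]
The energy $N\Phib[L_{N,\alpha}]$ is an $\ell\sqrt N$-Lipschitz function of $X_\alpha$. By Gaussian concentration, the logarithm above is therefore subgaussian with variance proxy $\ell^2N$. In particular, limit statements about $f_N$ also hold almost surely without the expectation.

Let $\g$ be the standard Gaussian measure on $\R$, and $\mu=\g^{\otimes n}$. For a probability measure $\nu$ on $\R^n$, let $\nu^{(k)}$ be its marginal on the first $k$ coordinates. Throughout, $H(\cdot)$ is the relative entropy with respect to the standard Gaussian measure of the appropriate dimension.

A \emph{Gaussian GREM} has a complexity $\kappa>0$ (this is $\Theta\log2$ in \cite{SS}), weights $\gamma_1,\dots,\gamma_n>0$, and variances $v_1,\dots,v_n\ge0$ with $v_n>0$. We normalize $\sum\gamma_k=\sum v_k=1$. The labels are $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_k\le e^{\gamma_k\kappa N}$, and
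\[
X_{\alpha,i}=S(Z_{\alpha_1,i},Z_{\alpha_1\alpha_2,i},\dots,Z_{\alpha,i}),\qquad S(x):=\sum_{k\le n}\sqrt{v_k}\,x_k,
\]
for independent standard Gaussians $Z$. Write $S\nu$ for the law of $S$ under $\nu$, and $\kappa_k:=\kappa\sum_{j\le k}\gamma_j$. The Boltzmann--Gibbs principle (\cite[Theorem 2.3]{BK}, \cite[Theorem 2.1]{SS}) states that, for bounded and weakly continuous $\Phib$,
\begin{equation}\label{bg}
\lim_{N\to\infty}f_N=\fG:=\sup_{\nu\in\K}\ \Phib[S\nu]-H(\nu)+\kappa,
\end{equation}
where $\K:=\{\nu:H(\nu^{(k)})\le\kappa_k\text{ for all }k\le n\}$. We check in Section \ref{s4} that \eqref{bg} extends to Lipschitz functionals.

For $\kappa>0$ and $\rho\in[0,1)$, let $\G(\kappa,\rho)$ be the class of sequences of replacements, indexed by any infinite set of volumes, such that
\[
\frac1N\log|A_N|\to\kappa,\qquad C_X(\alpha,\alpha')\le\rho\quad\text{for }\alpha\ne\alpha'.
\]
A Gaussian GREM belongs to $\G(\kappa,1-v_n)$. With $n=2$ and $S(x)=\sqrt\rho\,x_1+\sqrt{1-\rho}\,x_2$, define
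\begin{equation}\label{frho}
f_\rho:=\sup_{\nu\in\K_\rho}\ \Phib[S\nu]-H(\nu)+\kappa,\qquad\K_\rho:=\{\nu:\nu^{(1)}=\g,\ H(\nu)\le\kappa\}.
\end{equation}
For $\rho=0$ it suffices to consider product measures. Hence $f_0$ is the REM free energy, that is, \eqref{bg} with $n=1$.

\begin{teor}[Extremal replacements]\label{ext}
For every Lipschitz functional and every sequence in $\G(\kappa,\rho)$,
\[
f_\rho\le\liminf_{N\to\infty}f_N\le\limsup_{N\to\infty}f_N\le f_0.
\]
Both bounds are attained in $\G(\kappa,\rho)$: the lower one when all off-diagonal correlations equal $\rho$, and the upper one when they all vanish.
\end{teor}

For the rest of this section, $\Phib$ is the TAP functional and $h\in\R$ is fixed. We allow fields of any variance $\sigma^2>0$, so that $h_i$ in \eqref{tap} is replaced by $\sigma X_{\alpha,i}$. Put $b:=\beta\sigma$ and
\[
W(x):=\sech^2(h+bx),\qquad u(x):=\log\cosh(h+bx)-\frac{bx}2\tanh(h+bx).
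\]
Then \eqref{tap} becomes $N\TAP[L_{N,\alpha}]$, where
\[
\TAP[\nu]:=\frac{\beta^2}4\Big[1-\Big(1-\int W\,d\nu\Big)^2\Big]+\int u\,d\nu.
\]
This functional is Lipschitz, because $W$, $W'$ and $u'$ are bounded. To treat replacements with no bound on their correlations, let $P_N(\rho)$ be the largest size of a subset of $A_N$ whose off-diagonal correlations are at most $\rho$.

\begin{teor}[Low temperature]\label{low}
Fix $\sigma>0$ and let $\beta\to\infty$.
\begin{itemize}
\item[$i)$] For fixed $\kappa>0$ and $\rho\in[0,1)$,
\[
f_\rho=\Big(\frac\kappa2+o(1)\Big)\frac{\beta^2}{\log\beta},\qquad
f_0-f_\rho=\frac{\kappa^2}4\Big(\frac1{\sqrt{1-\rho^2}}-1+o(1)\Big)\frac{\beta^2}{\log^3\beta}.
\]
\item[$ii)$] For any sequence of replacements, independent of $\beta$, with $\log|A_N|=O(N)$,
\[
\limsup_{N\to\infty}f_N=\Big(\frac{\kappa_*}2+o(1)\Big)\frac{\beta^2}{\log\beta},\qquad
\kappa_*:=\lim_{\rho\uparrow1}\limsup_{N\to\infty}\frac{\log P_N(\rho)}N.
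\]
\end{itemize}
\end{teor}

By Theorem \ref{ext}, the difference $f_0-f_\rho$ is exactly the largest improvement on the REM approximation available in $\G(\kappa,\rho)$. A fixed GREM eventually achieves none of it.

\begin{teor}[Collapse of the hierarchy]\label{col}
For every Gaussian GREM and every $\sigma>0$ there is $\beta_0<\infty$ such that $\fG=f_0$ for all $\beta\ge\beta_0$. The threshold depends only on $h,\sigma,\kappa,\gamma_1$ and $v_n$.
\end{teor}

We turn to the two remedies. The first is to tune the parameters with the temperature.

\begin{teor}[Temperature dependent parameters]\label{tune}
Let $\sigma>0$, $\kappa>0$ and $\rho\in[0,1)$ depend on $\beta$. Along any sequence $\beta\to\infty$, one has $f_\rho=O(\beta)$ if and only if
\begin{equation}\label{cond}
\sigma+\sigma^{-1}=O(1),\qquad\kappa=O(\beta),\qquad\kappa\min\{\beta,\beta^3(1-\rho)\}=O(1).
\end{equation}
In particular, any $\beta$-dependent choice of $\sigma$ and of replacements with $\limsup_Nf_N=O(\beta)$ satisfies $\limsup_NN^{-1}\log P_N(1-\beta^{-2})=O(1/\beta)$.
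\end{teor}

The second remedy is Plefka's condition, which reads $\Pl[L_{N,\alpha}]<1$ for $\Pl[\nu]:=\beta^2\int W^2d\nu$. For a Gaussian GREM, consider the random variable
\[
f_N^{\Pl}:=\frac1N\log\sum_{\alpha:\,\Pl[L_{N,\alpha}]<1}\exp N\TAP[L_{N,\alpha}],
\]
and for $y\ge0$ set
\[
\cE(y):=\sup\Big\{\int|S|\,d\nu:\ H(\nu)\le y,\ H(\nu^{(k)})\le\kappa_k\text{ for all }k<n\Big\}.
\]
The function $\cE$ is finite, nondecreasing, concave and unbounded. Its left derivative at $\kappa$, which we denote by $\cE'$, is therefore positive and finite.

\begin{teor}[Plefka's condition]\label{plef}
Fix a Gaussian GREM and $\sigma>0$. For each large $\beta$, almost surely, both $\liminf_Nf_N^{\Pl}$ and $\limsup_Nf_N^{\Pl}$ are of the form
\[
\frac{\sigma\cE(\kappa)}2\,\beta+\Big(\frac1{8\sigma\cE'}+o(1)\Big)\frac\beta{\log\beta},
\]
where $o(1)$ is bounded by a deterministic quantity which vanishes as $\beta\to\infty$.
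\end{teor}

\begin{rem}
By \eqref{sk}, a fixed Gaussian GREM restricted to Plefka's region misses the SK free energy by at least a constant times $\beta/\log\beta$, even if it is tuned to give the correct ground state energy. The low temperature results make no claim about models which restrict the sum and also let the parameters depend on $\beta$, or about fields which are dependent across sites.
\end{rem}

\section{The comparison principle: proof of Theorem \ref{comp}}\label{s3}

We use the following result of Talagrand and Panchenko \cite[Theorem 1]{Pa}. For $z$ on the unit sphere of $\R^d$, let
\[
g(z):=\lambda\sum_{p\ge1}2^{-p}\xi_p\sum_{i_1,\dots,i_p\le d}g_{i_1\dots i_p}z_{i_1}\cdots z_{i_p}.
\]
Here the $\xi_p$ are uniform on $[0,1]$, the $g_{i_1\dots i_p}$ are standard Gaussian, and all are independent. For a probability measure $\nu$ on the sphere, let $\nu_g$ be the probability measure proportional to $e^g\nu$.

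\begin{lem}[Positivity principle]\label{pos}
For every $\e>0$ there is $\lambda\ge1$, independent of $d$ and $\nu$, such that $\E\,\nu_g^{\otimes2}\{z\cdot z'\le-\e\}\le\e$.
\end{lem}

Given $\xi$, the field $g$ is Gaussian with covariance $\lambda^2\sum_p4^{-p}\xi_p^2(z\cdot z')^p$, which is analytic for $|z|,|z'|<2$. So $g$ is smooth near the unit ball, and its $C^2$ norm there has all moments. Differentiating the covariance shows that, for $|z|=1$ and $\tau\perp z$,
\begin{equation}\label{gvar}
\E[g(z)^2\mid\xi]\le\lambda^2,\qquad\E[(\partial_\tau g(z))^2\mid\xi]\le\lambda^2|\tau|^2\sum_pp4^{-p}\le\lambda^2|\tau|^2.
\end{equation}
Fix $\e:=\delta/11$, take $\lambda$ from Lemma \ref{pos}, and put $M:=2\lambda e^{2\lambda^2}/\e$.

\medskip\noindent\emph{Step 1: smoothing.} Let $Z$ be an independent standard Gaussian vector in $\R^N$. For $\theta\in(0,\pi/2]$ set
\[
\Psi^\theta_\alpha(x):=\E\Psi_\alpha(x\cos\theta+Z\sin\theta).
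\]
This function has bounded derivatives of every positive order, and $|\nabla\Psi_\alpha^\theta|\le L$. Integration by parts gives
\[
\partial_i\partial_j\Psi_\alpha^\theta(x)=\frac{\cos^2\theta}{\sin\theta}\,\E\big[Z_j\,\partial_i\Psi_\alpha(x\cos\theta+Z\sin\theta)\big].
\]
The $Z_j$ are orthonormal, so Bessel's inequality bounds the Hilbert--Schmidt norm:
\begin{equation}\label{hs}
\|\nabla^2\Psi^\theta_\alpha\|_{\mathrm{HS}}\le L\cot\theta\le L/\theta.
\end{equation}

We estimate $D_\alpha:=\Psi_\alpha^\theta(X_\alpha)-\Psi_\alpha(X_\alpha)$ by the Maurey--Pisier argument \cite{Pi}. Let $U_\phi:=X_\alpha\cos\phi+Z\sin\phi$. For each $\phi$, the vectors $U_\phi$ and $\partial_\phi U_\phi$ are independent standard Gaussians. If $\Psi_\alpha$ is smooth, two applications of Jensen's inequality give, for $s\in\R$,
\[
\E e^{sD_\alpha}\le\E e^{s(\Psi_\alpha(U_\theta)-\Psi_\alpha(U_0))}
\le\frac1\theta\int_0^\theta\E e^{s\theta\,\nabla\Psi_\alpha(U_\phi)\cdot\partial_\phi U_\phi}\,d\phi\le e^{s^2\theta^2L^2/2}.
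\]
The bound extends to Lipschitz $\Psi_\alpha$ by uniform approximation. It implies $\E\max_\alpha(\pm D_\alpha)\le\theta L\sqrt{2\log|A|}$ for either sign.

Write $F(X)$ for the left side of the inequality in Theorem \ref{comp}, and $F^\theta(X)$ for the same quantity with $\Psi^\theta_\alpha$ in place of $\Psi_\alpha$. We have shown that
\begin{equation}\label{smooth}
|F(X)-F^\theta(X)|\le\theta L\sqrt{2\log|A|},
\end{equation}
and the same holds for $Y$. If $L<M$, take $\theta=\pi/2$. Then each $\Psi^\theta_\alpha$ is constant, so $F^\theta(X)=F^\theta(Y)$, and the theorem holds with $K_\delta=5M$. From now on $L\ge M$ and $\theta:=M/L$.

\medskip\noindent\emph{Step 2: a perturbation indexed by the gradients.} Let $(e_\alpha)$ be the standard basis of $\R^A$. Define
\[
p_\alpha(x):=\frac{\nabla\Psi_\alpha^\theta(x)}{2L},\qquad
z_\alpha(x):=\Big(p_\alpha(x),\sqrt{1-|p_\alpha(x)|^2}\,e_\alpha\Big)\in\R^N\times\R^A.
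\]
The $z_\alpha$ are unit vectors, and
\begin{equation}\label{zz}
\nabla\Psi^\theta_\alpha(x)\cdot\nabla\Psi^\theta_{\alpha'}(x')=4L^2\,z_\alpha(x)\cdot z_{\alpha'}(x')\qquad(\alpha\ne\alpha').
\end{equation}
Since $|p_\alpha|\le1/2$, the bound \eqref{hs} gives $\sum_i|\partial_iz_\alpha|^2\le\frac43\sum_i|\partial_ip_\alpha|^2\le\theta^{-2}$.

Take $g$ in dimension $d=N+|A|$, with $X,Y,g$ independent, and set
\[
V_\alpha:=\Psi_\alpha^\theta+g\circ z_\alpha,\qquad r_\alpha:=\nabla(g\circ z_\alpha).
\]
For fixed $x$ and given $\xi$, the vector $r_\alpha(x)$ is centered Gaussian. As $\partial_iz_\alpha\perp z_\alpha$, it follows from \eqref{gvar} that
\begin{equation}\label{r4}
\E[|r_\alpha(x)|^4\mid\xi]\le3\big(\E[|r_\alpha(x)|^2\mid\xi]\big)^2\le3\lambda^4\theta^{-4}.
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.} Let $X^t:=\sqrt t\,X+\sqrt{1-t}\,Y$ and
\[
\varphi(t):=\E\log\sum_\alpha e^{V_\alpha(X^t_\alpha)}.
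\]
Below, every function with index $\alpha$ is evaluated at $X_\alpha^t$. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_0$ be the averages over independent labels $\alpha,\alpha'$, with weights proportional to $e^{V_\alpha}$ and $e^{\Psi_\alpha^\theta}$ respectively. By Jensen's inequality, $0\le\E\log\langle e^{g(z_\alpha)}\rangle_0\le\lambda^2/2$. Therefore
\begin{equation}\label{ends}
\varphi(0)\ge F^\theta(Y),\qquad\varphi(1)\le F^\theta(X)+\lambda^2/2\le F^\theta(X)+\e L^2.
\end{equation}

The matrix $\Delta:=C_Y-C_X$ has entries in $[0,2]$ and vanishes on the diagonal. Hence no second derivative of $V_\alpha$ survives the Gaussian integration by parts, and
\[
\varphi'(t)=\frac12\E\big\langle\Delta(\alpha,\alpha')\,\nabla V_\alpha\cdot\nabla V_{\alpha'}\big\rangle.
\]
Using \eqref{zz}, and writing $a_-=\max(-a,0)$, we get
\begin{equation}\label{der}
\varphi'(t)\ge-4L^2\,\E\langle(z_\alpha\cdot z_{\alpha'})_-\rangle-2L\,\E\langle|r_\alpha|\rangle-\E\langle|r_\alpha|^2\rangle.
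\end{equation}

Condition on $X^t$, and apply Lemma \ref{pos} to the law of $z_\alpha$ under $\langle\cdot\rangle_0$. This gives $\E\langle(z_\alpha\cdot z_{\alpha'})_-\rangle\le2\e$. For the other terms, Jensen's inequality yields
\[
\langle|r_\alpha|^2\rangle=\frac{\langle|r_\alpha|^2e^{g(z_\alpha)}\rangle_0}{\langle e^{g(z_\alpha)}\rangle_0}
\le\big\langle|r_\alpha|^2e^{g(z_\alpha)-g(z_{\alpha'})}\big\rangle_0.
\]
The average $\langle\cdot\rangle_0$ does not depend on $g$. So the Cauchy--Schwarz inequality, \eqref{gvar} and \eqref{r4} give $\E\langle|r_\alpha|^2\rangle\le2\lambda^2e^{4\lambda^2}\theta^{-2}$. Since $2L|r_\alpha|\le\e L^2+|r_\alpha|^2/\e$, the bound \eqref{der} becomes
\[
\varphi'(t)\ge-9\e L^2-\frac2\e\,\E\langle|r_\alpha|^2\rangle\ge-9\e L^2-\e M^2\theta^{-2}=-10\e L^2.
\]
Together with \eqref{smooth} and \eqref{ends}, this shows that
\[
F(X)\ge F(Y)-11\e L^2-2M\sqrt{2\log|A|}.
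\]
The theorem follows with $K_\delta=5M$. \qed

\section{The extremal replacements: proof of Theorem \ref{ext}}\label{s4}

We shall repeatedly use the entropy inequality
\begin{equation}\label{dv}
s\int\psi\,d\nu\le H(\nu)+\log\int e^{s\psi}\,d\g\qquad(s>0),
\end{equation}
and the fact that relative entropy does not increase under maps. In particular, $H(S\nu)\le H(\nu)$.

\medskip\noindent\emph{Truncation.} Let $\Phib_R[\nu]$ be the value of $\Phib$ at the image of $\nu$ under the projection onto $[-R,R]$. This functional is bounded, weakly continuous and $\ell$-Lipschitz. Moreover
\[
|\Phib[\nu]-\Phib_R[\nu]|\le\ell\int\psi_R\,d\nu,\qquad\psi_R(x):=(|x|-R)_+.
\]
The number $\inf_{s>0}s^{-1}(\kappa+1+\log\int e^{s\psi_R}d\g)$ tends to zero as $R\to\infty$. By \eqref{dv}, it bounds $\int\psi_R\,d\nu$ whenever $H(\nu)\le\kappa+1$. By the exponential moment bound for a maximum, it also bounds $\E\max_\alpha\int\psi_R\,dL_{N,\alpha}$ whenever $\log|A|\le(\kappa+1)N$. Thus \eqref{bg} extends to Lipschitz functionals, and we may assume in this section that $\Phib$ is also bounded and weakly continuous.

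\medskip\noindent\emph{The upper bound.} This is the first moment argument of \cite{BK}, which uses only the law of each $X_\alpha$. Fix $\zeta>0$. Cover the compact set $\{H\le\kappa\}$ by finitely many open balls with centers $\nu_j$ in this set. Choose them so small that $\Phib\le\Phib[\nu_j]+\zeta$ and $H\ge H(\nu_j)-\zeta$ on their closures. By Sanov's theorem and Markov's inequality, with probability tending to one every $L_{N,\alpha}$ lies in one of the balls, and the $j$-th ball contains at most $\exp N(\kappa-H(\nu_j)+2\zeta)$ of them. As $\Phib$ is bounded, $\limsup f_N\le f_0+3\zeta$.

\medskip\noindent\emph{The lower bound.} Let $Y_\alpha:=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_\alpha$ for $\alpha\in A_N$, where the $Z$ are independent standard Gaussian vectors. Since $C_X\le C_Y$, Theorem \ref{comp} with $L=\ell\sqrt N$ gives
\[
f_N(X)\ge f_N(Y)-\delta\ell^2-o(1)\qquad\text{for every }\delta\in(0,1).
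\]
It remains to prove that $f_N(Y)\to f_\rho$. This also shows that both bounds are attained.

Suppose that a replacement is a union of at most $e^{\zeta N}$ identically distributed blocks, not necessarily independent. The logarithm of the partition function of each block is subgaussian with variance proxy $\ell^2N$. Hence
\begin{equation}\label{block}
0\le f_N(\text{union})-f_N(\text{one block})\le\zeta+\ell\sqrt{2\zeta}.
\end{equation}
By \eqref{block} and monotonicity in the number of labels, a factor $e^{o(N)}$ in $|A_N|$ changes $f_N(Y)$ by $o(1)$. So we may take $|A_N|=\lfloor e^{\kappa N}\rfloor$.

Now $\lfloor e^{\zeta N}\rfloor$ independent copies of $Y$ form a two-level GREM. By \eqref{bg}, its limiting free energy is
\[
\sup\big\{\Phib[S\nu]-H(\nu)+\kappa+\zeta:\ H(\nu^{(1)})\le\zeta,\ H(\nu)\le\kappa+\zeta\big\}.
\]
Relative entropy is lower semicontinuous and has compact level sets, so this supremum decreases to $f_\rho$ as $\zeta\downarrow0$. By \eqref{block}, $f_N(Y)\to f_\rho$. \qed

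\section{Low temperature: proofs of Theorems \ref{low} and \ref{col}}\label{s5}

Both $\log\cosh y$ and $y\tanh y$ lie in $[|y|-1,|y|]$. Hence $|u(x)-b|x|/2|\le1+|h|$. With $w(\nu):=\int W(S)\,d\nu\in[0,1]$, this gives
\begin{equation}\label{red}
\Big|\TAP[S\nu]-\frac{\beta^2}4\big(2w(\nu)-w(\nu)^2\big)-\frac b2\int|S|\,d\nu\Big|\le1+|h|.
\end{equation}
In this section $\sigma$ and $\kappa$ are fixed. By \eqref{dv}, $\int|S|\,d\nu$ is bounded on $\{H\le\kappa\}$. As $2w-w^2$ increases on $[0,1]$, we obtain
\begin{equation}\label{fl}
f_\rho=\frac{\beta^2}4(2\Lambda_\rho-\Lambda_\rho^2)+O(\beta),\qquad\Lambda_\rho:=\sup_{\nu\in\K_\rho}w(\nu).
\end{equation}
Part $i)$ of Theorem \ref{low} follows from \eqref{fl} and the next lemma.

\begin{lem}
For fixed $\rho\in[0,1)$, as $\beta\to\infty$,
\[
\Lambda_\rho\sim\frac\kappa{\log\beta},\qquad
\Lambda_0-\Lambda_\rho=\frac{\kappa^2}{2\log^3\beta}\Big(\frac1{\sqrt{1-\rho^2}}-1+o(1)\Big).
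\]
\end{lem}

\begin{proof}
For $s>0$ let
\[
a_s(x_1):=\int\big(e^{sW(S(x))}-1\big)\,\g(dx_2),\qquad\Gamma_\rho(s):=\int\log(1+a_s)\,d\g.
\]
Applying \eqref{dv} conditionally on $x_1$ gives
\begin{equation}\label{dual}
\Lambda_\rho\le\frac{\kappa+\Gamma_\rho(s)}s\qquad\text{for all }s>0.
\end{equation}
The measure $\nu_s$ with $\mu$-density $e^{sW(S)}/(1+a_s(x_1))$ has first marginal $\g$. It satisfies $w(\nu_s)=\Gamma_\rho'(s)$ and $H(\nu_s)=s\Gamma_\rho'(s)-\Gamma_\rho(s)$. So \eqref{dual} is an equality whenever $H(\nu_s)=\kappa$.

Given $x_1$, the density of $S$ under $\mu$ is continuous and bounded by $(2\pi(1-\rho))^{-1/2}$. Its value at zero is $r(x_1)/\sqrt{2\pi}$, where
\[
r(x_1):=\frac{e^{-\rho x_1^2/(2(1-\rho))}}{\sqrt{1-\rho}},\qquad\int r\,d\g=1,\qquad\int r^2d\g=\frac1{\sqrt{1-\rho^2}}.
\]
By Laplace's method, as $s\to\infty$ the measures $(e^{s\sech^2y}-1)\,dy$ and $\sech^2y\,e^{s\sech^2y}\,dy$ both have mass asymptotic to $e^s\sqrt{\pi/s}$. After normalization, both converge to $\delta_0$. Substituting $y=h+bS$, we find that as $s,b\to\infty$,
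\begin{equation}\label{lap}
\frac{a_s}{\tau(s)}\to r,\qquad\frac{\partial_sa_s}{\tau(s)}\to r,\qquad\text{where }\tau(s):=\frac{e^s}{b\sqrt{2s}}.
\end{equation}
The convergence is pointwise in $x_1$, and both ratios are uniformly bounded.

Consider the interval of those $s$ with $s\tau(s)\in[\kappa/2,2\kappa]$. Uniformly on it, $s\sim\log\beta$, $\Gamma_\rho(s)=o(1)$, and $H(\nu_s)=s\tau(s)+o(1)$ by \eqref{lap}. By continuity, for large $\beta$ the interval contains a point $s_\rho$ with $H(\nu_{s_\rho})=\kappa$. Then $\tau(s_\rho)\sim\kappa/\log\beta$, and equality in \eqref{dual} gives the first claim.

Since $S$ is standard Gaussian under $\mu$, we have $\Gamma_0(s)=\log(1+\int a_s\,d\g)$. On the same interval, Taylor's formula and \eqref{lap} yield
\[
D(s):=\Gamma_0(s)-\Gamma_\rho(s)=\frac12\mathrm{Var}_{\g}(a_s)+O(\tau(s)^3)
=\frac{\tau(s)^2}2\Big(\int r^2d\g-1+o(1)\Big).
\]
Finally, \eqref{dual} and its cases of equality give
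\[
\frac{D(s_0)}{s_0}\le\Lambda_0-\Lambda_\rho\le\frac{D(s_\rho)}{s_\rho}.
\]
Both sides have the claimed asymptotics.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}, part $ii)$]
Let $B_N\subset A_N$ be a set realizing $P_N(\rho)$, and put $\kappa(\rho):=\limsup_NN^{-1}\log|B_N|$. If $\kappa(\rho)>0$, a subsequence of the $B_N$ belongs to $\G(\kappa(\rho),\rho)$. Since $f_N(A_N)\ge f_N(B_N)$, the lower bound follows from Theorem \ref{ext} and part $i)$, on letting $\beta\to\infty$ and then $\rho\uparrow1$. If $\kappa_*=0$, use instead $f_N\ge-1-|h|$.

For the upper bound, maximality gives for each $\alpha\in A_N$ a label $\pi(\alpha)\in B_N$ with $C_X(\alpha,\pi(\alpha))>\rho$. Hence
\[
\E\max_\alpha|X_\alpha-X_{\pi(\alpha)}|\le\sqrt{2(1-\rho)}\big(\sqrt N+\sqrt{2\log|A_N|}\big).
\]
It follows that $f_N(A_N)\le f_N(B_N)+c+c\,\ell\sqrt{1-\rho}$, where $\ell$ is the Lipschitz constant of $\TAP$ and $c$ does not depend on $\beta$, $\rho$ or $N$. For $\zeta>0$, enlarge $B_N$ by independent labels until its complexity is $\kappa_*+\zeta$, and apply Theorem \ref{ext}. Letting $\rho\uparrow1$ at fixed $\beta$ gives $\limsup_Nf_N\le f_0+c$, with $f_0$ taken at complexity $\kappa_*+\zeta$. Now use part $i)$ and let $\zeta\downarrow0$.
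\end{proof}

Theorem \ref{col} holds because a nearly optimal measure spends almost all its entropy on a small mass of fields near $-h/b$, and the last level of the tree can produce these fields alone. To make this precise, let
\[
I:=\{x:|h+bx|\le\log\beta\},\qquad l:=-\log\g(I)\sim\log\beta.
\]
We take $\beta$ so large that $I\subset[-1,1]$. Outside $I$ we have $W\le4\beta^{-2}$.

Write $\eta(p):=-p\log p-(1-p)\log(1-p)$. A mixture $\nu=p\nu'+(1-p)\nu''$ satisfies
\begin{equation}\label{mix}
H(\nu)\le pH(\nu')+(1-p)H(\nu'')\le H(\nu)+\eta(p).
\end{equation}
The first inequality is convexity. The second follows from $p\nu'\le\nu$ and $(1-p)\nu''\le\nu$.

\begin{lem}\label{win}
Let $S$ be the linear form of a Gaussian GREM, and let $\beta$ be large.
\begin{itemize}
\item[$a)$] Suppose that $H(\nu)\le\kappa$. Put $p:=\nu(S\in I)$ and $\nu'':=\nu(\,\cdot\mid S\notin I)$. Then $p\le(\kappa+\log2)/l$ and $(1-p)H(\nu'')\le\kappa+\eta(p)-pl$.
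\item[$b)$] Suppose that $\nu'(S\in I)=1$ and that $d\nu'/d\mu$ is a function of $S$. Then $H(\nu'^{(k)})\le\log(2/\sqrt{v_n})$ for all $k<n$.
\end{itemize}
\end{lem}

\begin{proof}
Any measure carried by $\{S\in I\}$ has entropy at least $l$, so $a)$ follows from \eqref{mix}. For $b)$, write $d\nu'/d\mu=\psi(S)$, with $\int\psi\,d\g=1$ and $\psi=0$ outside $I$. Under $\mu$, the density of $S$ given $x_1,\dots,x_k$ is at most $(2\pi v_n)^{-1/2}$. On $[-1,1]$ this is at most $2/\sqrt{v_n}$ times the density of $\g$. Hence $d\nu'^{(k)}/d\mu^{(k)}\le2/\sqrt{v_n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{col}]
Theorem \ref{ext} gives $\fG\le f_0$. Let $G$ be any probability measure on $\R$ with
\[
H(G)\le\kappa,\qquad\TAP[G]-H(G)+\kappa\ge f_0-1.
\]
Define $\nu$ on $\R^n$ by $d\nu/d\mu=(dG/d\g)(S)$. Then $S\nu=G$ and $H(\nu)=H(G)$. It suffices to show that $\nu\in\K$ for $\beta\ge\beta_0$, with $\beta_0$ independent of $G$. The error terms below depend only on $\beta,h,\sigma,\kappa$.

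By \eqref{red} and Theorem \ref{low}, $w(\nu)\ge(\kappa-o(1))/\log\beta$. Since $p:=\nu(S\in I)\ge w(\nu)-4\beta^{-2}$, we get $pl\ge\kappa-o(1)$. Lemma \ref{win}\,$a)$ now gives $p=o(1)$ and $(1-p)H(\nu'')=o(1)$. Part $b)$ applies to $\nu(\,\cdot\mid S\in I)$. So by convexity, for all $k<n$,
\[
H(\nu^{(k)})\le p\log(2/\sqrt{v_n})+(1-p)H(\nu'').
\]
For large $\beta$ the right side is smaller than $\gamma_1\kappa\le\kappa_k$, and thus $\nu\in\K$.
\end{proof}

\section{The two remedies: proofs of Theorems \ref{tune} and \ref{plef}}\label{s6}

\begin{proof}[Proof of Theorem \ref{tune}]
Put $\e:=\sqrt{1-\rho}$. We use \eqref{red} together with $w\le2w-w^2\le2w$. Note that $f_\rho\ge-1-|h|$ and $\int W\,d\g\le1/b$. Also $W(x)\ge\sech^2(1+|h|)$ for $|x|\le1/b$.

\smallskip\noindent\emph{Sufficiency.} Assume \eqref{cond}. Then $b\asymp\beta$, and there is a constant $c$ such that, for each $\beta$, either $\kappa\le c/\beta$ or $\kappa\e^2\le c/\beta^3$. Let $\nu\in\K_\rho$.

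Talagrand's inequality \cite{T96} states that the squared $2$-Wasserstein distance from a measure to $\g$ is at most twice its relative entropy. Applied conditionally on $x_1$, it couples $S$ under $\nu$ with a standard Gaussian $Z$ so that $\E(S-Z)^2\le2\e^2\kappa$. In both cases this gives $\int|S|\,d\nu=O(1)$.

If $\kappa\le c/\beta$, then \eqref{dv} and $e^W\le1+2W$ give $w(\nu)\le\kappa+2/b$. If $\kappa\e^2\le c/\beta^3$, we use that $\sech$ is $1$-Lipschitz to get $w(\nu)\le2/b+4b^2\e^2\kappa$. Either way $w(\nu)=O(1/\beta)$. As $\kappa=O(\beta)$, we conclude that $f_\rho=O(\beta)$.

\smallskip\noindent\emph{Necessity.} Assume $f_\rho=O(\beta)$. The choice $\nu=\mu$ in \eqref{frho} gives, for some $c=c(h)>0$,
\[
f_\rho\ge c\beta^2\min(1,1/b)+cb+\kappa-1-|h|.
\]
So $b\asymp\beta$ and $\kappa=O(\beta)$. Suppose that the last condition in \eqref{cond} fails. Then $\kappa b\to\infty$ and $\kappa b^3\e^2\to\infty$ along a subsequence.

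Fix $M\ge1$ and let $B:=\{|S|\le1/b\}$. For large $\beta$ in the subsequence, we construct $\nu\in\K_\rho$ with $\nu(B)\ge M/(4b)$. By \eqref{red} this is a contradiction, since $M$ is arbitrary.

If $b\e\ge M$, then $\pi(x_1):=\mu(B\mid x_1)\le1/(b\e)\le1/M$. Take
\[
\frac{d\nu}{d\mu}:=1+M\big(\mathbf 1_B-\pi(x_1)\big).
\]
This density lies in $[M,M+1]$ on $B$ and in $[0,1]$ elsewhere, and $\nu^{(1)}=\g$. Since $1/(2b)\le\mu(B)\le1/b$, we have $\nu(B)\ge M/(2b)$ and $H(\nu)\le(M+1)\log(M+1)/b\le\kappa$.

If $b\e<M$, let $x_1$ have law $\g$. For $|x_1|>M/b$, let $x_2$ have conditional law $\g$. For $|x_1|\le M/b$, let it be Gaussian with mean $-\sqrt\rho\,x_1/\e$ and variance $M^{-2}$. In the latter case $S$ is conditionally centered Gaussian, with standard deviation $\e/M<1/b$. Hence $\nu(B)\ge M/(4b)$, while
\[
H(\nu)\le\frac Mb\Big(\log M+\frac{M^2}{2b^2\e^2}\Big)\le\kappa.
\]

\smallskip Finally, suppose that the last assertion of the theorem fails. Along a sequence of $\beta$ we can then find subsets of the $A_N$ which belong to $\G(\kappa,1-\beta^{-2})$, with $\kappa\beta\to\infty$. Theorem \ref{ext} gives $f_{1-\beta^{-2}}=O(\beta)$, which contradicts \eqref{cond}.
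\end{proof}

\begin{proof}[Proof of Theorem \ref{plef}]
We keep the notation $I,l,\eta$ of Section \ref{s5}. Implicit constants may depend on the GREM, $h$ and $\sigma$.

\smallskip\noindent\emph{Upper bound.} The restricted sum is at most the full sum for the Lipschitz functional $\TAP-\beta(\Pl-1)_+$. By \eqref{bg}, it suffices to bound this functional at $S\nu$, uniformly in $\nu\in\K$.

Let $p$ and $\nu''$ be as in Lemma \ref{win}\,$a)$, so that $p=o(1)$. The Cauchy--Schwarz inequality gives $\beta w(\nu)\le\sqrt{p\,\Pl[S\nu]}+4/\beta$. Since $\sqrt a\le1+(a-1)_+$, it follows from \eqref{red} that
\begin{equation}\label{plup}
\TAP[S\nu]-\beta(\Pl[S\nu]-1)_+\le\frac\beta2\sqrt p+\frac b2\int|S|\,d\nu+O(1).
\end{equation}
By \eqref{mix} and Lemma \ref{win}\,$a)$, the measure $\tilde\nu:=(1-p)\nu''+p\mu$ satisfies
\[
H(\tilde\nu^{(k)})\le\kappa_k+\eta(p)\quad(k<n),\qquad H(\tilde\nu)\le\kappa+\eta(p)-pl.
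\]
Mixing it with a further fraction $\eta(p)/\kappa_1$ of $\mu$ restores the constraints for $k<n$. As $I\subset[-1,1]$ and $\cE$ is concave, we obtain
\[
\int|S|\,d\nu\le\cE(\kappa+\eta(p)-pl)+O(\eta(p))\le\cE(\kappa)-\cE'pl+O(\eta(p)).
\]
Now use $\eta(p)\le pa+e^{-a}$ with $a=2\log\log\beta$. The right side of \eqref{plup} is then at most
\[
\frac b2\cE(\kappa)+\frac\beta2\Big(\sqrt p-(1-o(1))\,\sigma\cE'p\log\beta\Big)+O\Big(\frac\beta{\log^2\beta}\Big).
\]
Maximizing over $p\ge0$ gives the upper bound.

\smallskip\noindent\emph{Lower bound.} We first note that, almost surely,
\begin{equation}\label{pllow}
\liminf_Nf_N^{\Pl}\ge\TAP[S\nu]\qquad\text{if }\nu\in\K\text{ and }a:=\Pl[S\nu]<1.
\end{equation}
To see this, apply \eqref{bg} to $\TAP-T(\Pl-a)_+$. Its free energy is at least $\TAP[S\nu]$ for every $T>0$. The labels which violate Plefka's condition contribute at most $\exp N(\fG-T(1-a)+o(1))$ to its partition function. This is negligible for large $T$, which proves \eqref{pllow}.

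Next, the supremum defining $\cE(y)$ may be restricted to measures under which $S$ has a Lebesgue density at most $v_n^{-1/2}$. Indeed, given an admissible measure, replace the conditional law of $x_n$ by the one proportional to $e^{m|S|}\g(dx_n)$, with $m\ge0$. The entropy of this law is continuous in $m$ and tends to infinity with $m$. It is at most $m^2v_n/2$, by the Gaussian logarithmic Sobolev inequality. So we can choose $m$ to leave the total entropy unchanged. By the case of equality in \eqref{dv}, this does not decrease the mean of $|S|$. Since $e^{m|S|}=\max_\pm e^{\pm mS}$, the new conditional density of $S$ is at most the sum of two Gaussian densities of variance $v_n$. This gives the claimed bound.

Fix $\zeta\in(0,1)$ and put
\[
p:=(2\sigma\cE'\log\beta)^{-2},\qquad t:=(\log\beta)^{-3/2},\qquad y:=\kappa-(1+\zeta)p\log\beta.
\]
Choose $\nu_0$ admissible for $\cE(y)$, with the density bound above and with $\int|S|\,d\nu_0\ge\cE(y)-t$. Let $\nu_1$ be $(1-t)\nu_0+t\mu$ conditioned on $\{S\notin I\}$. The conditioning removes a mass $O(\log\beta/\beta)$. So \eqref{mix} gives
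\[
H(\nu_1^{(k)})\le(1-t)\kappa_k+O(\beta^{-1/2})\quad(k<n),\qquad H(\nu_1)\le y+O(\beta^{-1/2}).
\]
Moreover $\int|S|\,d\nu_1\ge\cE(y)-O(t)$.

Define $z>0$ by $\sech^2z=(1-\zeta)/(\beta\sqrt p)$, and let
\[
J:=\{x:z\le h+bx\le z+1/\log\beta\},\qquad\nu:=(1-p)\nu_1+p\,\mu(\,\cdot\mid S\in J).
\]
For large $\beta$ we have $J\subset I$. The measure $\mu(\,\cdot\mid S\in J)$ has entropy $(1+o(1))\log\beta$. By Lemma \ref{win}\,$b)$, its marginals of order $k<n$ have bounded entropy. As $p=o(t)$, convexity shows that $\nu\in\K$ for large $\beta$.

On $J$ we have $(1-o(1))\sech^2z\le W\le\sech^2z$. Therefore
\[
\Pl[S\nu]\le(1-\zeta)^2+16\beta^{-2}<1,\qquad\beta w(\nu)\ge(1-\zeta-o(1))\sqrt p.
\]
Also $\cE(y)=\cE(\kappa)-(\cE'+o(1))(1+\zeta)p\log\beta$. Inserting these estimates in \eqref{red}, we find
\begin{align*}
\TAP[S\nu]&\ge\frac b2\cE(\kappa)+\frac\beta2\Big((1-\zeta)\sqrt p-(1+\zeta)\sigma\cE'p\log\beta\Big)-o\Big(\frac\beta{\log\beta}\Big)\\
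&=\frac b2\cE(\kappa)+\frac{1-3\zeta-o(1)}{8\sigma\cE'}\,\frac\beta{\log\beta}.
\end{align*}
As $\zeta$ is arbitrary, \eqref{pllow} completes the proof.
\end{proof}

\end{document}
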